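# HYBRID CONJUGATE GRADIENT METHODS ON SELF-CONCORDANT FUNCTIONS: EXPONENTIAL JAMMING AND A POLYNOMIAL REMEDY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid conjugate gradient methods are designed to avoid jamming. We study whether they do so on self-concordant functions. Let $\Delta$ be the initial optimality gap and $\kappa$ the condition number of the Hessian at the minimizer. On a fixed weighted logarithmic barrier function of a linear program in three variables, the hybrids of Touati-Ahmed and Storey and of Kaelo, with exact line searches and suitable starting points, need $e^{\Omega(\Delta)}$ iterations. So do the Fletcher-Reeves and Dai-Yuan methods under every sufficiently accurate strong Wolfe line search. The hybrid of Yueting and Mingyuan, with exact line searches, can be exponentially slow on the barrier of a disc. We then delete one inequality from Kaelo's switching rule. With arbitrary weak Wolfe steps, the resulting method reaches accuracy $\epsilon$ in $O(\kappa((1+\Delta)^3+\ln(1/\epsilon)))$ iterations on every nondegenerate self-concordant function that has a minimizer.

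**Key words:** *hybrid conjugate gradient, weak Wolfe conditions, jamming, self-concordant function, iteration complexity*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

We are concerned with the problem

$$\min\{f(x):x\in\Omega\},\tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is open and convex, and $f$ is a smooth convex function that tends to $+\infty$ at the boundary of $\Omega$. We put $f=+\infty$ outside $\Omega$. Logarithmic barrier subproblems are the main example.

Starting from $x_0\in\Omega$, a nonlinear conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

where $g=\nabla f$ and $g_k=g(x_k)$. With $y_{k-1}=g_k-g_{k-1}$, the Fletcher-Reeves (FR) [5], Polak-Ribière-Polyak (PRP) [14, 15] and Dai-Yuan (DY) [2] scalars are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

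Powell [16] showed that once the FR method has a poor direction and takes a tiny step, the next direction tends to be poor as well. This behaviour is called jamming, and hybrids were introduced to prevent it. Touati-Ahmed and Storey (TS) [17] use $\beta_k^{PRP}$ if $0\le\beta_k^{PRP}\le\beta_k^{FR}$, and $\beta_k^{FR}$ otherwise. Hu and Storey [8] use $\max\{0,\min(\beta_k^{FR},\beta_k^{PRP})\}$. Several later methods have the form

$$\beta_k=\rho_k\,\frac{\|g_k\|^2}{\mu|d_{k-1}^Tg_k|+d_{k-1}^Ty_{k-1}},\qquad \mu>1,\quad 0\le\rho_k\le1.\tag{1.3}$$

Let $\chi_k$ be the cosine of the angle between $g_k$ and $g_{k-1}$. Yueting and Mingyuan (YM) [19] take $\rho_k=1$ if $|g_k^Tg_{k-1}|\le\|g_k\|^2$, and $\rho_k=0$ otherwise. Dai and Wen [3], building on Wei, Yao and Liu [18], take $\rho_k=1-|\chi_k|$. Kaelo [9] combined these ideas in the method, called NM there, with

$$\rho_k=\begin{cases}1-\chi_k,&0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\ 1,&\text{otherwise.}\end{cases}\tag{1.4}$$

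For $0<\delta<\sigma<1$, the weak Wolfe conditions on the step length are

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.5}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.6}$$

The strong Wolfe conditions are (1.5) and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.7}$$

A step is exact if $g_{k+1}^Td_k=0$.

Kaelo proved that NM with weak Wolfe steps satisfies $\liminf\|g_k\|=0$ when $f$ is bounded below and has a Lipschitz gradient near the initial level set. The DY method has the same property, so this result does not show that hybridization prevents jamming. Quantitative bounds have since been obtained for FR and PRP by Das Gupta, Freund, Sun and Taylor [4], and for safeguarded methods in [10, 13]. They depend on a Lipschitz constant of the gradient. On a level set of a barrier function this constant can be exponential in the gap $\Delta=f(x_0)-\min f$. Hinder and Ye [7] discuss this difficulty for gradient descent and overcome it with adaptive steps. The damped Newton method needs only $O(1+\Delta)$ iterations to reduce the gap of a self-concordant function to a constant [12]. We know of no earlier result that decides whether the conjugate gradient methods above are polynomial on this class.

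In this paper we show that FR, DY, TS, YM and NM are exponential in the worst case, while the Dai-Wen method, the Hu-Storey method and a simplification of NM are polynomial. The lower bounds for TS, YM and NM use exact steps, which we show to be admissible Wolfe steps when $\delta\le1/10$. The upper bounds allow all weak Wolfe steps, except that the Hu-Storey method needs strong Wolfe steps with $\sigma<1/2$.

Section 2 describes the methods. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Description of the Methods

We say that iteration $k\ge1$ lies in

- region I if $g_k^Tg_{k-1}\le0$,
- region II if $0<g_k^Tg_{k-1}\le\|g_k\|^2$,
- region III if $g_k^Tg_{k-1}>\|g_k\|^2$.

The TS and NM methods reduce $\beta_k$ only in region II. However, a tiny step gives $g_k\approx g_{k-1}$, and this can also happen in region III. We therefore drop the upper inequality in (1.4) and use

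$$\rho_k=1-\max\{0,\chi_k\}.\tag{2.1}$$

**Algorithm 2.1.**

1. Choose $x_0\in\Omega$, $\mu>1$ and $0<\delta<\sigma<1$. Put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.
2. Take any $\alpha_k>0$ satisfying (1.5) and (1.6). Put $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one.
3. Stop if $g_k=0$. Otherwise form $d_k$ from (1.2), (1.3) and (2.1), and return to Step 2.

The analysis uses only two properties of the directions. They are sufficient descent,

$$g_k^Td_k\le-c\|g_k\|^2,\tag{2.2}$$

and a bound of PRP type,

$$|\beta_k|\le M\,\frac{\|g_k\|\,\|y_{k-1}\|}{\|g_{k-1}\|^2},\tag{2.3}$$

with constants $c,M>0$. Condition (2.3) is a scale-free relative of Property $(*)$ of Gilbert and Nocedal [6]. We call the factor $\rho_k\in[0,1]$ *damped* if $\rho_k\|g_k\|\le2\|y_{k-1}\|$.

**Lemma 2.2.** *Let $\beta_k$ be given by (1.3) with every $\rho_k$ damped, and let the steps satisfy (1.6). Then (2.2) and (2.3) hold with $c=1-1/\mu$ and $M=2/(c(1-\sigma))$. This applies to Algorithm 2.1 and to the Dai-Wen method.*

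*Proof.* We argue by induction, as in [3, 9]. If (2.2) holds at $k-1$, then $d_{k-1}^Ty_{k-1}\ge c(1-\sigma)\|g_{k-1}\|^2>0$. Hence $\beta_k|g_k^Td_{k-1}|\le\|g_k\|^2/\mu$, which gives (2.2) at $k$. The same lower bound on the denominator gives (2.3).

In region I we have $\|y_{k-1}\|\ge\|g_k\|$, so every factor is damped there. In every region,

$$(1-\chi_k)\|g_k\|\le\Big\|g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\Big\|\le2\|y_{k-1}\|.$$

This proves the last assertion. □

The Hu-Storey method satisfies (2.3) with $M=1$. Under (1.7) with $\sigma<1/2$, every method with $|\beta_k|\le\beta_k^{FR}$ satisfies (2.2) with $c=(1-2\sigma)/(1-\sigma)$, see [1, 6].

For the lower bounds we need the following standard form of the FR and DY recursions.

**Lemma 2.3.** *Run FR or DY with steps satisfying (1.7), where $0\le\sigma<1/2$. There are positive multiples $p_k$ of $d_k$ such that $p_0=-g_0/\|g_0\|^2$ and, for $k\ge1$,*

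$$p_k=p_{k-1}-\theta_k\frac{g_k}{\|g_k\|^2},\qquad|\theta_k-1|\le\sigma,\quad|g_k^Tp_{k-1}|\le2\sigma,\quad|g_k^Tp_k+1|\le2\sigma.\tag{2.4}$$

*Proof.* For FR take $p_k=d_k/\|g_k\|^2$. Then $\theta_k=1$ and $g_k^Tp_k=-1+g_k^Tp_{k-1}$. By induction, $|g_k^Tp_{k-1}|\le\sigma(1+2\sigma)\le2\sigma$.

For DY take $p_k=d_k/(-g_k^Td_k)$. Substitution gives (2.4) with $\theta_k=1+g_k^Tp_{k-1}$, $g_k^Tp_k=-1$ and $|g_k^Tp_{k-1}|\le\sigma$. □

With exact steps, the denominator in (1.3) equals $\|g_{k-1}\|^2$ and DY coincides with FR. In that case TS and NM use $\beta_k^{FR}$ in regions I and III. The YM method uses $\beta_k^{FR}$ in region II and when $g_k^Tg_{k-1}=0$.

## 3 Complexity of the Proposed Method

Write $\|h\|_x=(h^T\nabla^2f(x)h)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm.

**Assumption 3.1.** *The function $f\in C^3(\Omega)$ tends to $+\infty$ at the boundary of $\Omega$, has a positive definite Hessian, has a minimizer $x^*$, and is self-concordant:*

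$$|D^3f(x)[h,h,h]|\le2\|h\|_x^3\qquad(x\in\Omega,\ h\in\mathbb R^n).$$

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\nabla^2f(x^*)$. Put

$$\kappa=\lambda_{\max}/\lambda_{\min},\qquad f^*=f(x^*),\qquad E_k=f(x_k)-f^*,\qquad\Delta=E_0.$$

We use the following facts from [12, Theorems 4.1.5–4.1.8]. Let $x\in\Omega$, $r=\|z-x\|_x$, $\omega(r)=r-\ln(1+r)$ and $D(z,x)=f(z)-f(x)-g(x)^T(z-x)$. Then

$$D(z,x)\ge\omega(r).\tag{3.1}$$

If $r<1$, then $z\in\Omega$ and

$$D(z,x)\le\omega(-r),\qquad\nabla^2f(z)\preceq(1-r)^{-2}\nabla^2f(x).\tag{3.2}$$

Since $\omega(r)\ge r^2/(2+2r)$, we also have

$$\omega(r)\le D\quad\Longrightarrow\quad r\le2D+\sqrt{2D}\le3D+\tfrac12.\tag{3.3}$$

**Lemma 3.2.** *Let Assumption 3.1 hold, let $x,z\in\Omega$ and put $D=D(z,x)$. Then $\nabla^2f\preceq4^{1+11D}\nabla^2f(x)$ on the segment $[x,z]$, and*

$$\|g(z)-g(x)\|_x^*\le9\sqrt D\,e^{17D}.$$

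*Proof.* Choose successive points $x^0=x,x^1,\dots,x^m$ of the segment with $\|x^{j+1}-x^j\|_{x^j}=1/2$, and stop when $\|z-x^m\|_{x^m}\le1/2$. The function $D(\cdot,x)$ has nonnegative slope along the segment. By (3.1) it therefore increases by at least $\omega(1/2)>1/11$ on each piece, so $m\le11D$. By (3.2) the Hessian grows by a factor of at most $4$ on each piece. This proves the first claim.

Integrating the Hessian and using (3.3), we obtain

$$\|g(z)-g(x)\|_x^*\le4^{1+11D}(2D+\sqrt{2D})\le9\sqrt D\,e^{17D}.\qquad\square$$

The Hessian can be exponentially large on a level set. The next lemma shows that its ratio to $\|g\|^2$ cannot.

**Lemma 3.3.** *Let Assumption 3.1 hold, and let $x\in\Omega$ with $E=f(x)-f^*>0$. Then*

$$\|\nabla^2f(x)\|\le484\,\kappa\,\frac{(1+E)^3}{E}\,\|g(x)\|^2.$$

*Proof.* Put $R=\|x-x^*\|_{x^*}$ and $G=\|g(x)\|/\sqrt{\lambda_{\min}}$. By (3.1) and (3.3), $R\le2E+\sqrt{2E}$. By convexity, $E\le GR$.

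Let $\|h\|_{x^*}=1$ and $z_\pm=x^*\pm h/2$. By (3.2), $f(z_\pm)\le f^*+1/5$, so $D(z_\pm,x)\le1/5+G(R+1/2)$. From (3.1), (3.3) and $1\le GR/E$ we get

$$\begin{aligned}\|h\|_x&\le\|z_+-x\|_x+\|z_--x\|_x\le2.2+G(6R+3)\\&\le G\big(2.2R/E+6R+3\big)\le G\big(11+18E+4E^{-1/2}\big)\le22\,G\,\frac{(1+E)^{3/2}}{\sqrt E}.\end{aligned}$$

Squaring and multiplying by $\lambda_{\max}$ proves the lemma. □

**Theorem 3.4** (Polynomial complexity)**.** *Let Assumption 3.1 hold. Suppose that the method (1.2) satisfies (2.2) and (2.3) and uses weak Wolfe steps. Then, for $0<\epsilon<1$, it reaches $f(x_k)-f^*\le\epsilon$ within*

$$C\,\kappa\Big((1+\Delta)^3+\ln\frac1\epsilon\Big)$$

*iterations, where $C$ depends only on $c,M,\delta,\sigma$. This holds for Algorithm 2.1 and the Dai-Wen method, and for the Hu-Storey method with strong Wolfe steps and $\sigma<1/2$.*

*Proof.* Suppose $E_N>\epsilon$. Put $B_k=\|d_k\|/\|g_k\|$ and $Y_k=\|y_k\|/\|g_k\|$. By (2.2), $B_k\ge c$. By (1.6) and (2.2), $Y_kB_k\ge c(1-\sigma)$. Hence (2.3) gives

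$$B_{k+1}\le1+MY_kB_k\le C_1Y_kB_k,\qquad C_1=M+\frac1{c(1-\sigma)}.$$

Since $B_0=1$, it follows that

$$\prod_{k<N}C_1^2Y_k^2\ge c^2.\tag{3.4}$$

Let $D_k=D(x_{k+1},x_k)$ and $W_k=\kappa D_k(1+E_k)^3/E_k\ge D_k$. We have $\|y_k\|^2\le\|\nabla^2f(x_k)\|(\|y_k\|_{x_k}^*)^2$. So Lemmas 3.2 and 3.3 give $Y_k^2\le C_2W_ke^{34W_k}$ with $C_2=81\cdot484$. Take logarithms in (3.4) and use $\ln s\le s-1$ with $s=C_1^2C_2W_k$. This gives

$$N\le2\ln(1/c)+(C_1^2C_2+34)\sum_{k<N}W_k.$$

By (1.5), $D_k\le-\alpha_kg_k^Td_k\le(E_k-E_{k+1})/\delta$. Therefore

$$\sum_{k<N}W_k\le\frac\kappa\delta\sum_{k<N}(E_k-E_{k+1})\Big(\frac1{E_k}+3+3\Delta+\Delta^2\Big)\le\frac\kappa\delta\Big(\ln\frac\Delta\epsilon+(1+\Delta)^3\Big).$$

The last two inequalities prove the bound. □

Without damping we obtain only an exponential bound. Its proof uses the projection argument of the relaxation method for linear inequalities [11].

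**Proposition 3.5.** *Let Assumption 3.1 hold. Every method with $0\le\beta_k\le\beta_k^{DY}$ and weak Wolfe steps, in particular DY, YM and NM, reaches $E_k<1$ within $\kappa e^{C(1+\Delta)}$ iterations. Here $C$ depends only on $\delta$ and $\sigma$.*

*Proof.* Put $\tau_k=-g_k^Td_k$. Then $\tau_k=(\|g_k\|^2-\beta_kd_{k-1}^Ty_{k-1})+\beta_k\tau_{k-1}$. By induction $\tau_k>0$, and $\nu_k=\beta_k\tau_{k-1}/\tau_k\in[0,1]$. The vector $p_k=d_k/\tau_k=\nu_kp_{k-1}-g_k/\tau_k$ satisfies $g_k^Tp_k=-1$. It is therefore the projection of $\nu_kp_{k-1}$ (of $0$ if $k=0$) onto the half-space $\{p:g_k^Tp\le-1\}$.

While $E_k\ge1$, convexity shows that this half-space contains $\xi_k=x^*-x_k$. By (3.1) and (3.3), $\|\xi_k\|\le R=(3\Delta+1)/\sqrt{\lambda_{\min}}$. Write $x_{k+1}=x_k+t_kp_k$, so that $\sum t_k\le\Delta/\delta$ by (1.5). Let $m_k=\max\{\|p_k-\xi_k\|,R\}$. Then $m_0=R$ and

$$m_k\le\max\{\|p_{k-1}-\xi_k\|,R\}\le m_{k-1}+t_{k-1}\|p_{k-1}\|\le(1+2t_{k-1})m_{k-1}.$$

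Hence $\|p_k\|\le2Re^{2\Delta/\delta}$.

By Lemma 3.2, $\|\nabla^2f\|\le L=4^{1+11\Delta}\lambda_{\max}$ on the initial level set. So (1.6) gives $t_k\ge(1-\sigma)/(L\|p_k\|^2)$. Summing over $k$ proves the claim. □

## 4 Exponential Lower Bounds

In this section $p_k$ is as in Lemma 2.3 and $x_{k+1}=x_k+t_kp_k$. The following lemma will show that the exact steps in our examples satisfy (1.5).

**Lemma 4.1.** *Let $\varphi(s)=f(x_k+sp_k)$ satisfy $\varphi'(0)=-1$ and $\varphi'(t)=0$. Suppose that $\Gamma\ge1$ and $\varphi''(s)\le\Gamma\varphi''(s')$ for $0\le s\le s'\le t$. Then $\varphi(0)-\varphi(t)\ge t/(2\Gamma)$.*

*Proof.* For $0\le s<t$,

$$1=\int_0^t\varphi''\le\Big(1+\frac{\Gamma s}{t-s}\Big)\int_s^t\varphi''\le-\frac{\Gamma t}{t-s}\,\varphi'(s).$$

Integrate the resulting lower bound for $-\varphi'(s)$. □

### 4.1 Jamming in region II

Let $e_1=(1,0)^T$, and on the open unit disc consider

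$$f(x)=-Te_1^Tx-\ln\ell(x),\qquad\ell(x)=1-\|x\|^2,\qquad x_0=\big(0,\sqrt{1-10^{-4}}\big)^T.\tag{4.1}$$

Assumption 3.1 holds, with $\Delta\le T+10$ and $\kappa=1+T\|x^*\|\le1+T$.

**Theorem 4.2.** *Let $T$ be sufficiently large, and run FR with exact steps on (4.1). For $k\le e^{T/2600}$ we have $f(x_k)-f^*\ge T/2$, step $k$ satisfies (1.5) with $\delta=1/10$, and iteration $k$ lies in region II if $k\ge2$. Since $g_1^Tg_0=0$, the DY and YM methods with exact steps produce the same iterates.*

*Proof.* Put $\ell_k=\ell(x_k)$, $w_k=T^2\ell_k$, $P=Te_1^Tp_k$ and $B=T^2\|p_k\|^2$. Along step $k$, the function $\ell$ is quadratic with second derivative $-2\|p_k\|^2$, and the slope of $f$ is $-P-\dot\ell/\ell$. Hence $\dot\ell=(1-P)\ell_k$ at the start of the step and $\dot\ell=-P\ell_{k+1}$ at its end. It follows that

$$P^2w_{k+1}^2+4Bw_{k+1}=(1-P)^2w_k^2+4Bw_k,\qquad t_k=\frac{(1-P)w_k+Pw_{k+1}}{2B}.\tag{4.2}$$

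As $T\to\infty$ we have $Tp_0\to e_1$ and $\ell_1=2x_1^Tp_0/(Te_1^Tp_0)\to0$. So $x_1\to x_0+0.01e_1$ and $w_1=(0.02+o(1))T$.

We prove by induction that $\|Tp_k-e_1\|\le0.1$ for $k\le e^{T/2600}$. Suppose that this holds for all indices below $k$. For $1\le j<k$ we then have $0.9\le P\le1.1$ and $0.81\le B\le1.21$, and (4.2) gives $w_{j+1}<w_j$. If $w_{j+1}\ge w_j/2$, it also gives

$$w_j-w_{j+1}\ge\frac{0.81/4-0.01}{4.84}\,w_j^2\ge\frac{w_j^2}{26}.$$

Thus $w_j$ is at least halved while $w_j>26$. Afterwards $1/w_j$ increases by at least $1/26$ in each step. Consequently

$$\sum_{j=1}^kw_j\le2w_1+26(1+\ln k)\le0.06\,T.$$

Since $g_j=-Te_1+2x_j/\ell_j$ and $T\ell_j\le0.03$, we have $\|g_j\|\ge1/\ell_j$ for $1\le j\le k$. By (2.4), $T\|p_k-p_0\|\le T\sum_{j=1}^k\ell_j\le0.06$. This closes the induction.

By (4.2), $\|x_{j+1}-x_j\|\le w_j/T$ for $j\ge1$. So $\|x_k-x_1\|\le0.06$ and $f(x_k)\ge-0.08\,T$. On the other hand, $f^*\le f((1-1/T)e_1)\le-T+1+\ln T$. This proves the bound on the gap.

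For $j\ge1$ the vectors $\ell_jg_j/2$ lie within $0.08$ of $x_1$, so $g_{j+1}^Tg_j>0$. Since $g_{j+1}^T(x_{j+1}-x_j)=0$, we also have

$$g_{j+1}^Ty_j=2\Big(\frac1{\ell_{j+1}}-\frac1{\ell_j}\Big)g_{j+1}^Tx_{j+1}>0.$$

Hence iteration $j+1$ lies in region II.

It remains to check (1.5). If $P\le1$, then $\ell_k-\ell_{k+1}=t_k(P\ell_{k+1}-(1-P)\ell_k)/2\le t_kP\ell_{k+1}/2$. So the decrease $Pt_k-\ln(\ell_k/\ell_{k+1})$ is at least $Pt_k/2$. If $P>1$, then $\ell$ decreases throughout the step and $\varphi''=2\|p_k\|^2/\ell+(\dot\ell/\ell)^2$ increases. Lemma 4.1 then applies with $\Gamma=1$. □

### 4.2 Jamming in region III

The preceding argument does not apply to TS and NM, because they damp in region II. We now construct a run that never enters that region.

Let $\eta>0$ be small. Take unit vectors $n_1,n_2,n_3\in\mathbb R^3$ with $n_1^Tn_2=-\eta$ and $n_1^Tn_3=n_2^Tn_3=0$. Put $\ell_i(x)=n_i^Tx$, and on the cone $\{\ell_1,\ell_2,\ell_3>0\}$ define

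$$F=\ell_1+\ell_2+\ell_3-\ln\ell_1-\ln\ell_2-\eta^4\ln\ell_3.\tag{4.3}$$

The function $f=\eta^{-4}F$ is a weighted logarithmic barrier function of a linear program. All its weights are at least one, so it satisfies Assumption 3.1. We use starting points with

$$|\ell_1(x_0)-1-\eta^2|\le\eta^3,\qquad|\ell_2(x_0)-1-\tfrac12\eta^3|\le\eta^4,\qquad1\le\ell_3(x_0)\le T.\tag{4.4}$$

For these points $\Delta\le\eta^{-4}(T+3)$, while $\kappa$ depends only on $\eta$.

**Theorem 4.3** (Exponential jamming)**.** *Fix a sufficiently small $\eta>0$. There is $\gamma>0$ such that, for all sufficiently large $T$,*

$$f(x_k)-f^*\ge\gamma T\qquad\text{for all }k\le e^{\gamma T}\tag{4.5}$$

*in each of the following cases.*

*(i) The method is FR or DY, the steps are any strong Wolfe steps with $\sigma\le\eta^4$, and $x_0$ is any point satisfying (4.4) with $\ell_3(x_0)=T$.*

*(ii) The steps are exact, $x_0$ is a suitable point satisfying (4.4), and the method is TS, NM or any other method that, with exact steps, uses $\beta_k^{FR}$ in regions I and III. These steps satisfy (1.5) with $\delta=1/10$.*

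The run has two stages. In the first, the iterates travel along the edge $\ell_1=\ell_2=0$ and approach its two faces alternately. The gradient grows geometrically, but consecutive gradients form obtuse angles. In the second stage the face $\ell_3=0$ blocks the way. By (2.4), the direction can then turn only by an exponentially small amount in each step.

Multiplying the objective by a positive constant changes neither the methods nor the Wolfe conditions, so we work with $F$. All constants in $O(\cdot)$ below are absolute.

Put $P_k=-n_3^Tp_k$ and $r_k=\eta^4/\ell_3(x_k)$. At iteration $k\ge1$, let $(n,\bar n)=(n_1,n_2)$ if $k$ is odd and $(n,\bar n)=(n_2,n_1)$ if $k$ is even. Define

$$a_k=n^Tx_k,\quad b_k=\bar n^Tx_k,\quad u_k=n^Tp_k,\quad v_k=\bar n^Tp_k,\quad z_k=\frac{a_k}{b_k},\quad\lambda_k=-\frac{v_k}{a_k}.$$

For a point with data $(a,b,r)$ and a direction with data $(u,v,P)$,

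$$-g^Tp=P(1-r)+u\Big(\frac1a-1\Big)+v\Big(\frac1b-1\Big).\tag{4.6}$$

**Lemma 4.4.** *Run FR or DY from a point satisfying (4.4), with steps satisfying (1.7) for some $0\le\sigma\le\eta^4$. Suppose that $\ell_3(x_k)\ge1$ for $0\le k\le J$.*

*(a) For $0\le k\le J$ we have $p_k=-n_3+O(\eta^2)$, $P_k=1+O(\eta^4)$ and $t_k\le10\eta^{-3}$.*

*(b) For $0\le k<J$ we have $t_k\ge2$, and no $\ell_i$ grows by a factor of more than $2+O(\eta)$ in step $k$. If also $k\ge1$, then $g_{k+1}^Tg_k<0$.*

*(c) For $2\le k\le J$ we have $a_k\le\eta^k$, $b_k=O(\eta^2)$, $z_k,\lambda_k\in[\eta/9,\eta]$ and $u_k=a_k\lambda_kz_k(1+O(\eta))$.*

*Proof.* At an iterate with $a_k=O(\eta^2)$, $z_k=O(\eta)$ and $r_k=O(1)$, we have

$$-a_kg_k=n+z_k\bar n+O(\eta^2),\qquad p_k-p_{k-1}=a_k\big(n+z_k\bar n+O(\eta^2)\big).\tag{4.7}$$

The first formula follows from (4.3), and the second from the first and (2.4).

*The first step.* From (4.4),

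$$P_0=1+O(\eta^4),\qquad n_1^Tp_0=-\eta^2(1+O(\eta)),\qquad n_2^Tp_0=\tfrac12\eta^3(1+O(\eta)).$$

Feasibility of $x_1$ forces $t_0\le(1+O(\eta))\eta^{-2}$, so $b_1=1+O(\eta)$. Let $J\ge1$. Since $g_1^Tp_0=O(\eta^4)$, formula (4.6) gives $a_1=\eta^2(1+O(\eta))$. Hence $t_0\ge2$ and $z_1=\eta^2(1+O(\eta))$. By (4.7), $v_1=n_2^Tp_0+a_1(-\eta+O(\eta^2))$, that is,

$$\lambda_1=\eta/2+O(\eta^2).$$

*The induction hypothesis.* Suppose that, for $1\le j\le k$,

$$a_j\le2\eta^{j+1},\qquad\tfrac12\eta^2\le z_j\le\eta,\qquad\tfrac15\eta\le\lambda_j\le\tfrac45\eta,\qquad b_j\le6\eta^2\ \text{ if }j\ge2.\tag{4.8}$$

This holds for $k=1$. By (2.4) and (4.7), $|P_j-P_{j-1}|=O(a_j^2)$. So $P_k=1+O(\eta^4)$, with a constant independent of $k$.

Drop the index $k$. We have $g^Tp=-1+O(\eta^4)$, $v=-\lambda a$ and $\lambda z\ge\eta^3/10$. So (4.6) gives

$$u=a\lambda z\,(1-b+O(\eta)).\tag{4.9}$$

Feasibility gives $t<b/|v|=1/(\lambda z)\le10\eta^{-3}$. Thus (a) holds at $k$.

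*The induction step.* Let $k<J$. The two faces exchange roles, so $a_{k+1}=b+tv$ and $b_{k+1}=a+tu$. By (4.9), $b_{k+1}\ge a(1-O(\eta))$, and hence $u/b_{k+1}=O(\eta^2)$. Now (4.6) and $g_{k+1}^Tp_k=O(\eta^4)$ give

$$a_{k+1}=\lambda a(1+O(\eta^2)),\qquad t=\frac{1+O(\eta^2)}{\lambda z},\qquad b_{k+1}=a(2-b+O(\eta)).\tag{4.10}$$

By (4.7), $v_{k+1}=u+a_{k+1}(z_{k+1}-\eta+O(\eta^2))$. Since $zb=a=O(\eta^2)$, formulas (4.9) and (4.10) give $u/a_{k+1}=z+O(\eta^2)$. Therefore

$$z_{k+1}=\frac{\lambda_k}{2-b_k}+O(\eta^2),\qquad\lambda_{k+1}=\eta-z_{k+1}-z_k+O(\eta^2).\tag{4.11}$$

Put $(Z_k,L_k)=(z_k,\lambda_k)/\eta$. Then $(Z_2,L_2)=(\frac12,\frac12)+O(\eta)$, and for $k\ge2$

$$Z_{k+1}=\tfrac12L_k+O(\eta),\qquad L_{k+1}=1-Z_k-\tfrac12L_k+O(\eta).$$

Both eigenvalues of the linear part have modulus $1/\sqrt2$. So $(Z_k,L_k)$ stays within $O(\eta)$, uniformly in $k$, of the solution $(\bar Z_k,\bar L_k)$ without error terms that starts at $(\frac12,\frac12)$.

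The deviations $\bar Z_k-\frac14$ equal $\frac14,0,-\frac18$ for $k=2,3,4$. Each later deviation is minus the mean of the preceding two. Hence $\bar Z_k\in[\frac18,\frac38]$ for $k\ge3$, and $\bar L_k=2\bar Z_{k+1}\in[\frac14,\frac34]$ for $k\ge2$. Together with (4.10), this proves (4.8) at $k+1$ for small $\eta$.

Statement (c) and the first part of (b) now follow from (4.9), (4.10) and these bounds. Finally, (4.7) and (4.11) give

$$a_ka_{k+1}\,g_{k+1}^Tg_k=-\eta+z_k+z_{k+1}+O(\eta^2)=-\lambda_{k+1}+O(\eta^2)<0.\qquad\square$$

**Lemma 4.5.** *In Lemma 4.4, suppose also that $\ell_3(x_J)\le\eta^{-4}$ and that $J$ is sufficiently large in terms of $\eta$. Then, for $J\le k\le e^J$,*

$$F(x_k)-\min F\ge J,\qquad\|g_k\|\ge e^{2J},\qquad\|p_k-p_J\|\le\eta^4.$$

*Proof.* We may assume $\ln(1/\eta)\ge10$. Then $F(x_J)\ge-\ln a_J\ge10J$.

Suppose that the conclusions hold at the indices $J,\dots,k-1$, an empty assumption if $k=J$. For these indices $P_j\ge1/2$ and $\|p_j\|\le2$. Since $\ell_3(x_k)>0$, we get $\sum_{J\le j<k}t_j\le2\eta^{-4}$. Hence $\|x_k-x_J\|\le4\eta^{-4}$, and by convexity $F(x_k)\ge10J-4\eta^{-4}$. This gives the first inequality.

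The point $x_k$ lies in a bounded set that does not depend on $J$. So (4.3) shows that some $\ell_i(x_k)$ is at most $e^{-3J}$. The Gram matrix of $n_1,n_2,n_3$ has eigenvalues at least $1-\eta$, whence

$$\|g_k\|\ge\tfrac12(\eta^4e^{3J}-1)\ge e^{2J}.$$

By (2.4), $\|p_k-p_J\|\le2e^Je^{-2J}\le\eta^4$. □

**Lemma 4.6.** *In Lemma 4.5, suppose that the steps are exact and $\ell_3(x_J)=1$. Then every iteration $k$ with $J<k\le e^J$ lies in region III, and $\ell_i(x_k)\le2\ell_i(x_{k-1})$ for $i=1,2,3$.*

*Proof.* From now on we keep $(n,\bar n)$ as at iteration $J$, so the faces no longer exchange roles. Unprimed quantities refer to iteration $k$ and primed ones to iteration $k+1$. Thus $a'=a+tu$ and $b'=b+tv$. Put $A=1/a'-1$ and $B=1/b'-1$. Then $-g_{k+1}=An+B\bar n+(r'-1)n_3$, and direct calculation gives

$$\frac{g_{k+1}^T(g_k-g_{k+1})}{t}=(A-\eta B)\frac u{aa'}+(B-\eta A)\frac v{bb'}-\frac{P(r'-1)rr'}{\eta^4}.\tag{4.12}$$

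We must show that this quantity is positive.

*Step $J$.* Here $t\le2$, so Lemma 4.4(c) shows that $a'/a$ and $b'/b$ are $1+O(\eta^2)$. Exactness and (4.6) give $r'=1+O(\eta^2)$. The first term of (4.12) is $\lambda za^{-2}(1+O(\eta))$. The second is smaller by a factor $O(\eta^2)$. The third is $O(1)$, because $r=\eta^4$. Since $a\le\eta^J$, the sum is positive.

By (4.7), $u'=a'(1+O(\eta^2))$ and $v'=O(\eta)a'$. So the following conditions hold at $k=J+1$:

$$a<b\le\eta,\quad u>0,\quad-\frac u{10}\le v\le u,\quad u-v\le2r(b-a),\quad\frac12\le r\le2(k-J).\tag{4.13}$$

*The conditions (4.13) persist.* Suppose that they hold from $J+1$ up to $k$, where $k+1\le e^J$. By Lemma 4.5, $P=1+O(\eta^4)$. By (4.6),

$$u(1/a-1)+v(1/b-1)=1-P+Pr=r(1+O(\eta^4)).$$

Hence $r/3\le u/a\le2r$ and $|v|/b\le2r$. The identity $y_k^Tp_k=1$ reads

$$t\Big(\frac{u^2}{aa'}+\frac{v^2}{bb'}\Big)+P(r'-r)=1.\tag{4.14}$$

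So $0<r'-r\le1/P$, and

$$t=\frac{\eta^4(r'-r)}{Prr'}\le\frac{2\eta^4}{rr'}.$$

It follows that $a'/a$ and $b'/b$ are $1+O(\eta^4)$. Then (4.14) gives $r'-r=1+O(\eta^4)$, which preserves the bounds on $r$. Also, $b'-a'=b-a-t(u-v)$ gives

$$0<(1-4\eta^4/r')(b-a)\le b'-a'\le b-a.\tag{4.15}$$

In particular $A>B>0$. By Lemma 4.5, $e^{2J}\le\|g_{k+1}\|\le2A+r'+1$, so

$$A\ge e^{2J}/3.\tag{4.16}$$

The difference $b-a$ has not increased since iteration $J+1$, where it was $O(\eta^2)$. With (4.16) this gives $b'\le\eta$.

By (2.4),

$$u'-u=\frac{A-\eta B}{\|g_{k+1}\|^2}>0,\qquad v'-v=\frac{B-\eta A}{\|g_{k+1}\|^2}\in\Big[-\frac{u'-u}{10},\,u'-u\Big].$$

So $u'>0$ and $-u'/10\le v'\le u'$. Since $\|g_{k+1}\|^2\ge2(1-\eta)AB$,

$$(u'-v')-(u-v)=\frac{(1+\eta)(b'-a')}{a'b'\|g_{k+1}\|^2}\le b'-a'.$$

Together with (4.15) this yields

$$u'-v'\le(2r+1+O(\eta^4))(b'-a')\le2r'(b'-a').$$

Thus (4.13) holds at $k+1$.

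*The sign of (4.12) for $k>J$.* The first term is at least $(1-\eta)Au/(aa')$. Treating $v<0$ and $v\ge0$ separately, we see that the second is at least $-\frac1{10}Au/(aa')$. Since $u/a\ge1/6$ and $1/a'\ge A$, their sum is at least $A^2/12\ge e^{4J}/108$. The term subtracted in (4.12) is at most $16\eta^{-4}e^{3J}$. So (4.12) is positive for large $J$. □

*Proof of Theorem 4.3.* By Lemma 4.4, as long as all iterates have $\ell_3\ge1$, the next step lowers $\ell_3$ by at most $11\eta^{-3}$. If $\ell_3\ge1$ still holds after that step, it has been lowered by at least $1$.

(i) Let $J$ be the largest index such that $\ell_3(x_k)\ge1$ for all $k\le J$. This index is finite, $\ell_3(x_J)\le\eta^{-4}$, and $J\ge\eta^4T$ for large $T$. Lemma 4.5 and the monotonicity of $f(x_k)$ give (4.5) with $\gamma=\eta^4/2$.

(ii) Put $J=\lfloor\eta^4T\rfloor$. Start FR with exact steps at the point with $\ell_1=1+\eta^2$, $\ell_2=1+\eta^3/2$ and $\ell_3=s\in[1,T]$. If the minimizer is reached, keep the later iterates there. Each iterate is continuous in $s$, and hence so is

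$$m(s)=\min_{k\le J}\ell_3(x_k).$$

We have $m(1)\le1$ and $m(T)\ge T-11\eta^{-3}J>1$. Choose $s$ with $m(s)=1$. Lemma 4.4 then applies. As $\ell_3$ decreases along the run, $\ell_3(x_J)=1$.

Iteration $1$ lies in region I, because $g_1^Tg_0=0$. Iterations $2,\dots,J$ lie in region I by Lemma 4.4. The later ones, up to $e^J$, lie in region III by Lemma 4.6. Every method in (ii) therefore produces the FR iterates up to $e^J$, and Lemma 4.5 gives (4.5) with $\gamma=\eta^4/2$.

In none of these steps does any $\ell_i$ grow by a factor of more than $\sqrt5$. Along a line, the second derivative of $F$ is a nonnegative combination of the functions $\ell_i^{-2}$. So Lemma 4.1 applies with $\Gamma=5$, and (1.5) holds with $\delta=1/10$. □

### 4.3 Classification of the switching rules

Call a method *polynomial* if, under Assumption 3.1 and for all weak Wolfe steps, it reaches $f(x_k)-f^*\le\epsilon$ in a number of iterations bounded by a polynomial in $\kappa$, $\Delta$ and $\ln(1/\epsilon)$.

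**Corollary 4.7.** *Let $\delta\le1/10$. Consider a method (1.3) with $\rho_k=1$ in region I. Suppose that in each of regions II and III it either always takes $\rho_k=1$ or always takes a damped factor. Then the method is polynomial if and only if it takes a damped factor in both regions.*

*Proof.* If both regions are damped, apply Lemma 2.2 and Theorem 3.4. If $\rho_k=1$ in region II, apply Theorem 4.2. If $\rho_k=1$ in region III, apply Theorem 4.3(ii). □

## 5 Conclusion

On self-concordant functions, a single branch of the switching rule can decide whether a hybrid conjugate gradient method is polynomial or exponential. The Touati-Ahmed-Storey and Hu-Storey methods differ only in region III, and so do Kaelo's method and Algorithm 2.1. In each pair the first method can jam for exponentially many iterations, while the second satisfies the bound of Theorem 3.4 under the line searches stated there.

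For Kaelo's method with $\delta\le1/10$ on the function of Section 4.2, Proposition 3.5 and Theorem 4.3 show that reducing the gap below one takes $e^{\Theta(\Delta)}$ iterations in the worst case over starting points and weak Wolfe steps.

The lower bounds for the hybrids use exact steps and do not describe their behaviour under every particular inexact line search. We also do not know whether the power $3$ in Theorem 3.4 can be reduced.
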